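\documentclass{article}
\usepackage[a4paper, margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Po}{\mathcal{P}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Screening radii in RKHSs \\ of translation-invariant kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how far from a point one has to collect function values in order to approximate the elements of a reproducing kernel Hilbert space there almost as well as with all the data. The kernel is radial and its spectral density satisfies a monotonicity and doubling condition, which holds for Mat\'ern, Gevrey and Gaussian kernels. If the points are quasi-uniform with small spacing $h$ and the spectral density decays like a power of order $M$ at frequencies of order $1/h$, then a radius of order $hM\log M$ suffices. When one value on a cubic grid is recovered from the others and $M\to\infty$, there is a sharp cutoff at an explicit multiple of this radius. In dimension one the profile of the cutoff is the Gumbel distribution function. It follows that every fixed neighbourhood asymptotically suffices, for all quasi-uniform points, exactly when the logarithm of the spectral density is $o(\|\xi\|/\log\|\xi\|)$. The presence of bump functions is neither necessary nor sufficient for this.
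\end{abstract}

\section{Introduction}

A kernel interpolant uses every available function value, however remote. Methods for large data sets keep only the values nearest to the point of interest~\cite{Vecchia} and appeal to the \emph{screening effect}, according to which near points make far ones redundant. To measure this effect, let $K$ be a positive-definite kernel on $\R^d$ and $H$ its \emph{reproducing kernel Hilbert space} (RKHS). The quantity
\[
  \err(x;X)=\sup\{\,|f(x)| : \|f\|_H\le 1,\ f|_X=0\,\}
\]
is the smallest worst-case error with which $f(x)$ can be recovered from the values of $f$ on $X\subset\R^d$. In statistical terms it is the kriging standard deviation. For a locally finite set $X$ and $x\notin X$, the \emph{efficiency} of the closed ball $B(x,r)$ is
\[
  \eff(x,r;X)=\frac{\err(x;X)^2}{\err(x;X\cap B(x,r))^2}\in[0,1].
\]

Karvonen~\cite{Karvonen} showed that points near $x$ are \emph{necessary} for a small error if $H$ contains bump functions in every ball. For a spectral density $e^{-\omega(\|\xi\|)}$ he related the existence of bumps to the convergence of the logarithmic integral
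\begin{equation}\label{eq:logint}
  \int_1^\infty \frac{\omega(t)}{t^2}\dif t .
\end{equation}
We take up the opposite question. When are the points near $x$ \emph{sufficient}, and how near is near?

The positive answers known to us concern kernels of fixed finite smoothness. Stein~\cite{Stein2002} proved that the efficiency of a fixed ball tends to one on increasingly fine grids if the spectral density is regularly varying. For Green's functions of elliptic operators of integer order, the weights given to scattered points decay exponentially on the scale of the spacing, at a rate that depends on the order~\cite{HNW,SSO}. Other configurations are studied in~\cite{Stein2011,Stein2015}, and screening is known to fail for the Gaussian and inverse quadratic kernels; see the discussion in~\cite{KarvonenOates}. These results do not say how the required radius depends on smoothness, or where between finite smoothness and analyticity the effect is lost.

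This article answers both questions for a class of radial kernels that reaches from Mat\'erns to Gaussians. The relevant quantity is $m(t)=t\omega'(t)$, the order of the power that the spectral density resembles at frequency $t$. For quasi-uniform points with small spacing $h$, a radius of order
\[
  h\,m(1/h)\log m(1/h)
\]
gives efficiency close to one. For a grid with one point removed, and as $m(1/h)\to\infty$, we find the exact constant and, if $d=1$, the limiting shape of the efficiency curve.

The logarithm comes from the uncertainty principle. On a grid, the spectrum of the optimal error functional is concentrated in a window of width $1/\omega'(N)$ around a frequency $N$ of order $1/h$. Outside this window it has to decay like $e^{-\omega'(N)t/2}$, where $t$ is the distance to the window, until $t$ is comparable to $N$. What matters is therefore a logarithmic integral centred at $N$, of size $\omega'(N)\int_{1/\omega'(N)}^N t^{-1}\dif t=\omega'(N)\log m(N)$. The convergence of~\eqref{eq:logint} does not decide whether this is small.

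\section{Results}

Consider a translation-invariant kernel
\[
  K(x,y)=\int_{\R^d}e^{\ii(x-y)\cdot\xi}s(\xi)\dif\xi,\qquad s(\xi)=e^{-\omega(\|\xi\|)},
\]
whose spectral density $s$ is bounded and integrable, with $\omega$ differentiable on $(0,\infty)$. We call $m(t)=t\omega'(t)$ the \emph{local order} and say that $K$ is \emph{regular} with exponent $a>0$ if
\begin{equation}\label{eq:regular}
  m(t)\text{ is positive and non-decreasing and } m(t)/t^a \text{ is non-increasing.}
\end{equation}
Integrability of $s$ then means that $m(t)>d$ for large $t$. Let $0<\gamma\le1$. A set $X\subset\R^d$ is \emph{$(h,\gamma)$-quasi-uniform on} $\Omega$ if any two points of $X$ are at least $\gamma h$ apart and every point of $\Omega$ is within distance $h$ of $X$.

\begin{theorem}[Screening radius]\label{thm:upper}
For every $d\ge1$, $\gamma\in(0,1]$ and $a,\eta,\varepsilon>0$ there is a constant $C$ with the following property. Let $K$ be regular with exponent $a$, let $h$ be so small that $m(1/(Ch))\ge d+\eta$, and set $M=m(1/h)$. If
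\[
  r\ge C h M\log M ,
\]
$X$ is $(h,\gamma)$-quasi-uniform on $B(x,r)$ and $x\notin X$, then $\eff(x,r;X)\ge1-\varepsilon$.
\end{theorem}
\begin{proof} See Section~\ref{sec:proofs}. \end{proof}

Thus $O((M\log M)^d)$ nearest neighbours are enough. The next theorem shows that the order of the radius cannot be improved. It concerns the punctured grid $X_h=h\Z^d\setminus\{0\}$; we do not claim that the logarithm is needed for every point set. In this theorem and the following one, limits are taken along any sequence of pairs $(K,h)$ in which the kernels are regular with a common exponent.

\begin{theorem}[Cutoff on grids]\label{thm:cutoff}
Let $d\ge1$ and suppose that $M=m(\pi\sqrt d/h)\to\infty$. Fix $\lambda>0$ and set
\[
  r=\lambda\,\frac{hM\log M}{\pi^2\sqrt d}.
\]
\begin{itemize}
\item[(i)] If $\lambda>1$, then $\eff(0,r;X_h)\to1$.
\item[(ii)] If $\lambda<1$, then $\eff(0,r;X_h)=\exp(-M^{1-\lambda+o(1)})$.
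\end{itemize}
\end{theorem}
\begin{proof} See Section~\ref{sec:proofs}. \end{proof}

In dimension one the transition can be resolved. Its position is a logarithmic integral and its shape does not depend on the kernel. Euler's constant is denoted by $\gamma_{\mathrm E}$.

\begin{theorem}[Gumbel profile]\label{thm:gumbel}
Let $d=1$ and suppose that $M=m(\pi/h)\to\infty$. Set $w(\xi)=\sum_{j\in\Z}s(\xi+2\pi j/h)$ and
\[
  r_*=\frac1{2\pi}\int_\R\log\bigg(\frac{w(\pi/h+t)}{w(\pi/h)}\bigg)\frac{\dif t}{t^2}.
\]
Then $r_*=\pi^{-2}hM(\log M+O(1))$ and, for every $\tau\in\R$,
\[
  \eff\big(0,\,r_*+\tau\pi^{-2}hM;\,X_h\big)\to\exp(-e^{-\tau-\gamma_{\mathrm E}}).
\]
\end{theorem}
\begin{proof} See Section~\ref{sec:proofs}. \end{proof}

Say that $K$ has the \emph{screening property} if, for all $r>0$ and $\gamma\in(0,1]$, we have $\eff(x,r;X)\to1$ as $h\to0$, uniformly over the sets $X\not\ni x$ that are $(h,\gamma)$-quasi-uniform on $B(x,r)$.

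\begin{theorem}[Screening in a fixed ball]\label{thm:fixed}
Let $d\ge1$ and let $K$ be regular.
\begin{itemize}
\item[(i)] $K$ has the screening property if and only if $\omega(t)=o(t/\log t)$ as $t\to\infty$.
\item[(ii)] Let $r_K=\pi^{-1}\limsup_{t\to\infty}\omega'(t)\log m(t)\in[0,\infty]$. As $h\to0$, we have $\eff(0,r;X_h)\to1$ if $r>r_K$ and $\liminf\eff(0,r;X_h)=0$ if $r<r_K$.
\end{itemize}
\end{theorem}
\begin{proof} See Section~\ref{sec:proofs}. \end{proof}

\section{Examples}

\subsection{Mat\'ern kernels}

For smoothness $\nu$ and length scale $\ell$, the spectral density is a multiple of $(2\nu/\ell^2+\|\xi\|^2)^{-\nu-d/2}$. Hence
\[
  m(t)=\frac{(2\nu+d)t^2}{2\nu/\ell^2+t^2},
\]
and all Mat\'erns are regular with exponent $2$. If $\nu\ge\eta$, then $m(t)\ge d+\eta$ for $t^2\ge2(d+\eta)/\ell^2$. Theorem~\ref{thm:upper} therefore shows that the radius $Ch(2\nu+d)\log(2\nu+d)$ suffices whenever $h\le\ell/C$, with one constant for all $\ell$ and all real $\nu\ge\eta$. If $\nu\to\infty$ and $h=o(\ell/\sqrt\nu)$, the cutoff in Theorem~\ref{thm:cutoff} occurs at asymptotically $2\nu\log\nu/(\pi^2\sqrt d)$ grid steps.

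\subsection{Gevrey kernels}

The density $\exp(-\alpha\|\xi\|^\beta)$ has local order $\alpha\beta t^\beta$ and gives a regular kernel for all $\alpha,\beta>0$. As $h\to0$, the cutoff radius is asymptotic to
\begin{equation}\label{eq:powerexp}
  \frac{\alpha\beta^2}{\pi}\bigg(\frac{h}{\pi\sqrt d}\bigg)^{1-\beta}\log\frac1h .
\end{equation}
For Gevrey kernels, which correspond to $\beta<1$, this tends to zero. They have the screening property although they are infinitely differentiable.

\subsection{Inverse quadratic and Gaussian kernels}

The case $\beta=d=1$ is the kernel $1/(\alpha^2+(x-y)^2)$, up to a factor. Its cutoff radius $(\alpha/\pi)\log(1/h)$ grows, but slowly. For the Gaussian kernel $\exp(-\|x-y\|^2/(2\ell^2))$ the radius~\eqref{eq:powerexp} is $2\sqrt d\,\ell^2h^{-1}\log(1/h)$. Halving the spacing roughly doubles the distance from which data are needed.

\subsection{Bumps and screening}

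Let $d=1$ and $\omega(0)=0$. The local order
\[
  m(t)=\frac{t}{\log(e^e+t)\log\log(e^e+t)}
\]
satisfies~\eqref{eq:regular} with $a=1$, and $\omega(t)\sim t/(\log t\log\log t)$. The integral~\eqref{eq:logint} diverges, so $H$ contains no bumps~\cite[Theorem~2.1]{Karvonen}. The kernel nevertheless has the screening property. The slightly larger order $m(t)=t/\log(e+t)$ gives the finite and positive critical radius $r_K=1/\pi$.

In the other direction, let $t_n=e^{n^3}$ and
\[
  m(t)=\sum_{n=1}^\infty n^{-2}\min\{t_n,\,t^2/t_n\}.
\]
This satisfies~\eqref{eq:regular} with $a=2$. Since $m(t)/t$ is bounded and $\int_0^\infty m(t)t^{-2}\dif t=2\sum n^{-2}$, the function $\omega$ is Lipschitz and~\eqref{eq:logint} converges. So $H$ contains bumps in every ball~\cite[Theorem~2.3]{Karvonen}. But $m(t_n)\ge t_n/n^2$, which gives $r_K=\infty$. On suitable grids the points outside any prescribed ball reduce the error by an arbitrarily large factor.

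\section{Proofs}\label{sec:proofs}

Translations and dilations preserve regularity, so in the proofs of the first three theorems we take $x=0$ and $h=1$. We write $s(t)=e^{-\omega(t)}$ and $\sinc t=\sin(t)/t$. The letters $c$ and $C$ stand for positive constants that may change from line to line and never depend on $M$. By~\eqref{eq:regular}, for $0<t\le t'$,
\begin{equation}\label{eq:ratios}
  m(t)\le m(t')\le(t'/t)^am(t),\qquad (t/t')^{m(t')}\le \frac{s(t')}{s(t)}\le(t/t')^{m(t)}.
\end{equation}
The space $H$ consists of the real functions $f(x)=\int e^{\ii x\cdot\xi}g(\xi)\dif\xi$ with $\|f\|_H^2=\int|g|^2/s<\infty$; see~\cite[Theorem~10.12]{Wendland}. For a finite real measure $\mu$ set $\hat\mu(\xi)=\int e^{-\ii x\cdot\xi}\dif\mu(x)$ and $\|\mu\|_s^2=\int|\hat\mu|^2s$. This is the squared norm of $\mu$ as a functional on $H$, and by duality
\begin{equation}\label{eq:dual}
  \err(0;X)=\inf\Big\{\|\mu\|_s:\ \mu=\delta_0+\sum_{j=1}^n u_j\delta_{x_j},\ n\ge1,\ x_j\in X,\ u_j\in\R\Big\}.
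\end{equation}

Our cutoffs are finite versions of the products that Ingham~\cite{Ingham} used to construct bumps. For integers $0\le I<J$ let
\[
  G_{I,J}(t)=\prod_{I<j\le J}\sinc^2(t/j).
\]
This function has exponential type at most $2+2\log(J/(I+1))$, takes values in $[0,1]$ on $\R$, and is bounded below on $[-1,1]$ by an absolute constant.

\begin{lemma}\label{lem:sinc}
\emph{(i)} We have $G_{0,J}(t)\le e(1+|t|/J)^{-J}$.

\emph{(ii)} For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, if $I\le cJ$, then
\[
  G_{I,J}(t)\le Ce^{CI-(1-\varepsilon)\pi|t|}+Ce^{-cJ}(1+|t|)^{-2}.
\]
\end{lemma}
\begin{proof}
Let $t>0$. From $|\sinc u|\le\min\{1,1/|u|\}$ we get
\[
  -\log G_{0,J}(t)\ge2\int_0^t\frac{\min\{\lfloor u\rfloor,J\}}u\dif u\ge\int_0^t\frac{J}{J+u}\dif u-1,
\]
which is (i). The Poisson representation of $\log|\sinc|$ in the upper half-plane gives $\int_\R u^{-2}\log|\sinc u|\dif u=-\pi$, that is, $\int_0^\infty\log\sinc^2(1/v)\dif v=-\pi$. Choose $L>1$ so that
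\[
  \int_{1/L}^L\max\{\log\sinc^2(1/v),-L\}\dif v<-(1-\varepsilon)\pi .
\]
If $LI\le t\le J/L$, all factors with $t/L<j\le Lt$ are present, and comparing with a Riemann sum gives $G_{I,J}(t)\le Ce^{-(1-\varepsilon)\pi t}$. If $t<LI$, we use $G_{I,J}\le1$. If $t>J/L$ and $I\le J/(4L)$, each factor with $J/(4L)<j\le J/(2L)$ is at most $1/4$, and the factor with $j=J$ is at most $4J^2(1+t)^{-2}$.
\end{proof}

Theorem~\ref{thm:upper} is proved by multiplying the measure in~\eqref{eq:dual} by a cutoff. A cutoff need not act boundedly on $H$, so we first show that frequencies far above and far below $1$ can be disregarded. That low frequencies matter little in prediction is a theme of Stein's work~\cite{Stein1999,Stein2011}. In the next two lemmas $X\not\ni0$ is $(1,\gamma)$-quasi-uniform on $\R^d$ and the constants depend only on $d$, $\gamma$ and $\eta$.

\begin{lemma}\label{lem:doubling}
There is $t_0\ge1$ such that, for every finitely supported real measure $\mu$ on $X\cup\{0\}$, the function $D(t)=\int_{\|\xi\|\le t}|\hat\mu|^2$ satisfies $D(\lambda t)\le C\lambda^{d+2}D(t)$ for $t\ge t_0$ and $\lambda\ge1$.
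\end{lemma}
\begin{proof}
Write $\mu=\sum_{j\ge0}u_j\delta_{x_j}$, where $x_0=0$ and $x_1$ is a point of $X$ nearest to $0$. Any two of these points, except possibly $x_0$ and $x_1$, are at least $\gamma/2$ apart. Let $\phi$ be a smooth radial probability density supported in the unit ball and set $E(t)=\int|\hat\mu(\xi)|^2\hat\phi(\xi/t)^2\dif\xi$. For $t\ge4/\gamma$, Plancherel's theorem shows that $E(t)$ is a fixed multiple of
\[
  t^d\Big(\sum_{j\ge2}u_j^2+\frac{1+R}2(u_0+u_1)^2+\frac{1-R}2(u_0-u_1)^2\Big),\qquad R=\frac{(\phi*\phi)(tx_1)}{(\phi*\phi)(0)} .
\]
Here $0\le R\le1$ and $1-R$ is comparable to $\min\{1,t^2\|x_1\|^2\}$. Hence $D(\lambda t)\le CE(\lambda t)\le C\lambda^{d+2}E(t)$. By the rapid decay of $\hat\phi$, for $A\ge1$,
\[
  E(t)\le D(At)+C\sum_{j\ge0}(2^jA)^{-d-3}D(2^{j+1}At)\le D(At)+CA^{-1}E(t).
\]
Thus $E(t)\le2D(At)$ for a large fixed $A$, and we may take $t_0=4A/\gamma$.
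\end{proof}

The second lemma is a sampling inequality. It is proved by the method of norming sets~\cite{JSW,Wendland}, with attention to the dependence on the degree.

\begin{lemma}\label{lem:sampling}
Let $c_0=1/(120e)$ and $M=m(1)$, and suppose that $m(c_0)\ge d+\eta$. If $f\in H$ vanishes on $X\cap B(0,R+120\lceil M\rceil)$, then
\[
  \|f\|_{L^2(B(0,R))}^2\le CM^ds(c_0)\|f\|_H^2 .
\]
\end{lemma}
\begin{proof}
Let $n=\lceil M\rceil$ and $R_0=120n$. We first show that
\begin{equation}\label{eq:norming}
  |p(y)|\le2\max\{|p(x)|:x\in X\cap B(y,R_0)\}
\end{equation}
for all $y$ and all real polynomials $p$ of degree at most $n$. Let $S$ be the maximum over $B(y,R_0)$ of the modulus of $P(x)=p(x)(1-\|x-y\|^2/R_0^2)^n$. Then $|p|\le(4/3)^nS$ on $B(y,R_0/2)$, and Chebyshev's growth estimate on diameters gives $|p|\le(16/3)^nS$ on $B(y,R_0)$. So $S$ is attained at a point $x^*$ with $\|x^*-y\|^2\le13R_0^2/16$. Bernstein's inequality on segments of half-length $R_0/20$ gives $\|\nabla P\|\le60nS/R_0=S/2$ on $B(x^*,1)$. This ball contains some $x\in X$, and $|p(x)|\ge|P(x)|\ge S/2\ge|p(y)|/2$. This proves~\eqref{eq:norming}.

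We also use the estimate
\begin{equation}\label{eq:PP}
  \sum_{x\in X}\Big|\int e^{\ii x\cdot\xi}g(\xi)\dif\xi\Big|^2\le C\int|g(\xi)|^2(1+\|\xi\|)^{d+\eta}\dif\xi ,
\end{equation}
which follows by applying the Plancherel--P\'olya inequality on each unit cube of frequencies and summing with the Cauchy--Schwarz inequality.

Split $f=f_1+f_2$ into the parts with frequencies $\|\xi\|\le c_0$ and $\|\xi\|>c_0$. Let $T_v(x)$ be the error at $x$ of the Taylor polynomial of $f_1$ of degree $n-1$ centred at $x-v$. For $y\in B(0,R)$, apply~\eqref{eq:norming} to the Taylor polynomial centred at $y$. Since $f_1=-f_2$ on $X\cap B(y,R_0)$,
\[
  |f(y)|^2\le C|f_2(y)|^2+C\sum_{x\in X\cap B(y,R_0)}\big(|f_2(x)|^2+|T_{x-y}(x)|^2\big).
\]
Integrating over $y$ gives
\[
  \|f\|^2_{L^2(B(0,R))}\le C\|f_2\|_{L^2}^2+CR_0^d\Big(\sum_{x\in X}|f_2(x)|^2+\sup_{\|v\|\le R_0}\sum_{x\in X}|T_v(x)|^2\Big).
\]
By~\eqref{eq:ratios}, $s(\xi)(1+\|\xi\|)^{d+\eta}\le Cs(c_0)$ for $\|\xi\|>c_0$. With~\eqref{eq:PP}, this bounds both $\|f_2\|_{L^2}^2$ and the first sum by $Cs(c_0)\|f\|_H^2$. The function $T_v$ arises from $f_1$ by a Fourier multiplier of modulus at most $(R_0\|\xi\|)^n/n!\le(\|\xi\|/c_0)^n$. As $(\|\xi\|/c_0)^{2n}s(\xi)\le s(c_0)$ for $\|\xi\|\le c_0$, the second sum obeys the same bound.
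\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Add to $X$ a maximal set of points whose distances to $X$ and to each other exceed $1$. The new points lie outside $B(0,r)$, so the efficiency does not increase. We may therefore assume that $X$ is $(1,\gamma)$-quasi-uniform on $\R^d$. Constants now depend on $d,\gamma,a,\eta$ and $\varepsilon$. Let $\mu$ be any measure as in~\eqref{eq:dual}. As $\varepsilon$ is arbitrary, it is enough to prove that $\err(0;X\cap B(0,r))\le(1+\varepsilon)^3\|\mu\|_s$.

\emph{Step 1: a moderate weight.} Let $b>0$ be a small constant, to be fixed in Step~3, such that $b'=4\sqrt d\,b\le c_0/2$. By taking the constant of the theorem larger than $1/b$ we ensure that $m\ge d+\eta$ on $[b,\infty)$. Let $M_1\ge d+3$ be a large constant and $t_1=\inf\{t\ge t_0:m(t)\ge M_1\}$, possibly infinite. Define a radial weight $\tilde s$ by requiring that $\tilde s=s(b)$ on $[0,b]$ and that its local order be $m(\min\{t,2t_1\})$ for $t>b$. Then $\tilde s\le s$ on $[0,2t_1]$ and $\tilde s\ge s$ on $[b,\infty)$. The local order of $\tilde s$ is at most $2^a\max\{M_1,m(t_0)\}$, hence at most some integer $k$ with $\max\{6,M\}\le k\le CM$. Consequently,
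\begin{equation}\label{eq:moderate}
  \tilde s(\xi+v)\le(1+\|v\|/b)^k\,\tilde s(\xi).
\end{equation}
If $t_1<\infty$, Lemma~\ref{lem:doubling} gives
\[
  \int_{\|\xi\|>2t_1}|\hat\mu|^2\tilde s\le s(t_1)\sum_{j\ge1}2^{-jM_1}D(2^{j+1}t_1)\le C2^{-M_1}s(t_1)D(t_1)\le C2^{-M_1}\|\mu\|_s^2,
\]
with $C$ depending only on $d$ and $\gamma$. We fix $M_1$ so that $\|\mu\|_{\tilde s}\le(1+\varepsilon)\|\mu\|_s$.

\emph{Step 2: the cutoff.} Let $Y$ be a random vector in $\R^d$ whose coordinates are independent and have density proportional to $G_{0,k}$. For $\Lambda\ge1$ set $\chi(x)=\mathbb E\exp(\ii b\,x\cdot Y/(\Lambda k))$. Then $\chi$ is real, $\chi(0)=1$, and by the Paley--Wiener theorem $\chi$ is supported in the cube of half-side $2\Lambda b^{-1}k(1+\log k)$. By Lemma~\ref{lem:sinc}(i) and $k\ge6$,
\[
  \mathbb E\Big(1+\frac{|Y_1|}{\Lambda k}\Big)^{k/2}-1\le\frac C\Lambda\int_\R|t|\,(1+|t|/k)^{-k/2}\dif t\le\frac C\Lambda .
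\]
The Fourier transform of $\mu'=\chi\mu$ is an average of translates of $\hat\mu$. Minkowski's inequality and~\eqref{eq:moderate} give $\|\mu'\|_{\tilde s}\le(1+C/\Lambda)^d\|\mu\|_{\tilde s}$. We fix $\Lambda$ so that $\|\mu'\|_{\tilde s}\le(1+\varepsilon)^2\|\mu\|_s$.

\emph{Step 3: low frequencies.} Let $\psi(\xi)=\prod_{i=1}^d\sinc^2(\xi_i/(2b))$ and define $\phi$ by
\[
  \hat\phi=\sum_{j=k}^{2k}\binom{2k}j\psi^j(1-\psi)^{2k-j}.
\]
The function $\phi$ is continuous and supported in the cube of half-side $2k/b$. Moreover, $0\le\hat\phi\le1$ and
\[
  1-\hat\phi\le4^k(1-\psi)^k\le(\|\xi\|/b)^{2k},\qquad\hat\phi\le4^k\psi^k\le(b'/\|\xi\|)^{2k}.
\]
The local orders of $s$ on $(0,b]$ and of $\tilde s$ everywhere are at most $k$. It follows that $(1-\hat\phi)^2s\le\tilde s$ and $\hat\phi^2\le\tilde s/s(b')$.

Both $\mu'$ and $\phi*\mu'$ are supported in $B(0,R)$ for some $R\le CM\log M$; here we use $M\ge1+\eta$. We may assume that $r\ge R+120\lceil M\rceil$. If $\|f\|_H\le1$ and $f$ vanishes on $X\cap B(0,r)$, then $f(0)=\int f\dif\mu'$. By Lemma~\ref{lem:sampling},
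\begin{align*}
  |f(0)|&\le\|\mu'-\phi*\mu'\|_s+\|\phi*\mu'\|_{L^2}\|f\|_{L^2(B(0,R))}\\
  &\le\|\mu'\|_{\tilde s}\Big(1+C\big(M^ds(c_0)/s(b')\big)^{1/2}\Big).
\end{align*}
Applying~\eqref{eq:ratios} on $[c_0/2,c_0]$ and on $[b',c_0/2]$ gives $s(c_0)/s(b')\le2^{-cM}(2b'/c_0)^d$. The constants $c$ and $C$ here do not depend on $b$, and $M^d2^{-cM}$ is bounded. For small $b$ we thus obtain $|f(0)|\le(1+\varepsilon)\|\mu'\|_{\tilde s}\le(1+\varepsilon)^3\|\mu\|_s$.
\end{proof}

We turn to grids. From now on $N=\pi\sqrt d$, and $M=m(N)$ is large. Let $w(\xi)=\sum_{j\in\Z^d}s(\xi+2\pi j)$, which is continuous and positive. We magnify $w$ around $\pi\one$, where $\one=(1,\dots,1)$. Set
\[
  T=2M/d,\qquad Q=[-T/2,T/2]^d,\qquad W(z)=w(\pi\one+2\pi z/T)/s(N).
\]
For $\mu$ supported on $\Z^d$, the norm $\|\mu\|_s^2$ is the integral of $|\hat\mu|^2w$ over a period cell, and $\mu(\{0\})$ is the mean of $\hat\mu$. If the support is unrestricted, the infimum in~\eqref{eq:dual} is approached as $\hat\mu$ approaches a multiple of $1/w$. Complex coefficients bring no gain because $w$ is even. Therefore
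\begin{equation}\label{eq:eff}
  \eff(0,r;X_1)=\max_F\frac{|\int_QF|^2}{\int_Q|F|^2W\,\int_QW^{-1}},\qquad F(z)=\sum_{j\in\Z^d,\ \|j\|\le r}c_je^{2\pi\ii j\cdot z/T}.
\end{equation}
For $z\in Q$ let $\rho(z)$ be the distance from $\pi\one+2\pi z/T$ to $2\pi\Z^d$, and set
\[
  V(z)=\omega(N)-\omega(\rho(z)),\qquad\Theta(z)=\frac1d\sum_{i=1}^d\cos^2(\pi z_i/T).
\]
We extend $V$ periodically and write $\|z\|_1=\sum_i|z_i|$.

\begin{lemma}\label{lem:W}
With constants that depend only on $d$ and $a$:
\begin{itemize}
\item[(i)] $e^V\le W\le Ce^V$ and $c\|z\|_1\le V(z)\le M\log(N/\rho(z))$ on $Q$;
\item[(ii)] $V(z)=\|z\|_1+O(\|z\|^2/M)$ if $z\in Q$ and $\|z\|_1\le M/2$;
\item[(iii)] $W(z)\to\prod_i2\cosh z_i$ locally uniformly and $\int_QW^{-1}\to(\pi/2)^d$ as $M\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
The largest term in the sum defining $w$ is $s(\rho)\ge s(N)$. Only boundedly many terms have an argument of norm at most $2N$, and by~\eqref{eq:ratios} the others add up to $o(s(N))$. This compares $W$ with $e^V$. Next,
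\[
  \frac{\rho^2}{N^2}=1-\frac{2\|z\|_1}M+\frac{d\|z\|^2}{M^2},\qquad\text{so that}\qquad\Big(1-\frac{\|z\|_1}M\Big)^2\le\frac{\rho^2}{N^2}\le1-\frac{\|z\|_1}M .
\]
As $V=\int_\rho^Nm(t)t^{-1}\dif t$ and $M(t/N)^a\le m(t)\le M$ for $t\le N$, the rest of (i) follows. Part~(ii) follows from $m(t)=M(1+O(|t-N|))$ on $[N/2,2N]$. For bounded $z$, the same expansion shows that the $2^d$ terms of $W$ with arguments near $(\pm\pi,\dots,\pm\pi)$ tend to $\exp(\sum_i\mp z_i)$. The remaining terms add up to $o(1)$. Dominated convergence gives the limit of the integral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
\emph{Lower bounds on the efficiency.} Fix a small $\varepsilon>0$. By Lemma~\ref{lem:W}(ii), $V(z)\le(1+\varepsilon)\|z\|_1$ when $\|z\|_1\le c\varepsilon M$. On the rest of $Q$ the function $\Theta$ is bounded away from $1$, and everywhere $\Theta\le\rho^2/(4d)$. So a fixed power of $\Theta$ is at most $\rho/N$ on the rest of $Q$. By Lemma~\ref{lem:W}(i) there is an integer $k\le CM$ such that
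\begin{equation}\label{eq:Theta}
  \Theta(z)^{2k}W(z)\le Ce^{(1+\varepsilon)\|z\|_1}\quad\text{on }Q .
\end{equation}
Note that $\Theta^k\to1$ locally uniformly.

Let $\beta=(1+2\varepsilon)/(2\pi(1-\varepsilon))$, let $A$ be a fixed finite linear combination of exponentials $e^{\ii\alpha t}$ with $\alpha\in\R$, and let $I=o(M)$ and $J=\lceil C_1M\rceil$. Define
\[
  B(t)=\sum_{l\in\Z}A(t+lT)\,G_{I,J}(\beta(t+lT)),\qquad F(z)=\Theta(z)^k\prod_{i=1}^dB(z_i).
\]
If the constant $C_1$ is large enough, Lemma~\ref{lem:sinc}(ii) gives $|B(t)|\le Ce^{CI-(1+2\varepsilon)|t|/2}$ for $|t|\le T/2$. Together with~\eqref{eq:Theta},
\begin{equation}\label{eq:domination}
  |F(z)|^2W(z)\le Ce^{CI-\varepsilon\|z\|_1}\quad\text{on }Q.
\end{equation}
By Poisson summation, $B$ is a $T$-periodic trigonometric polynomial of exponential type at most $2\beta\log(M/(I+1))+C$. Hence $F$ has the form required in~\eqref{eq:eff} as soon as
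\begin{equation}\label{eq:radius}
  r\ge\frac{1+2\varepsilon}{1-\varepsilon}\cdot\frac{M}{\pi^2\sqrt d}\log\frac M{I+1}+CM .
\end{equation}

Suppose that $\lambda>1$. Take $I=0$ and $\varepsilon$ so small that~\eqref{eq:radius} holds for large $M$. Then $B$ converges pointwise to $B_\infty=AG$, where $G(t)=\prod_{j\ge1}\sinc^2(\beta t/j)$. By dominated convergence,
\[
  \liminf\eff(0,r;X_1)\ge\bigg(\frac{|\int_\R B_\infty|^2}{\int_\R|B_\infty|^2\cosh\,\int_\R1/\cosh}\bigg)^d .
\]
The measure $G(t)^2\cosh t\dif t$ is finite, so exponentials span a dense subspace of its $L^2$ space. Since $G>0$ almost everywhere, $A$ can be chosen so that $AG$ is arbitrarily close to $1/\cosh$ in $L^2(\cosh t\dif t)$. This proves (i).

Suppose that $\lambda<1$ and $1-\lambda<\kappa<1$. Take $A=1$, $I=\lceil M^\kappa\rceil$ and $\varepsilon$ so small that~\eqref{eq:radius} holds for large $M$. Then $F\ge0$, and $F\ge c$ on the unit ball. By~\eqref{eq:domination} the efficiency is at least $\exp(-CM^\kappa)$.

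\emph{Upper bound on the efficiency.} Let $0<\kappa<1-\lambda$ and $R=M^\kappa$. Choose $\varepsilon>0$ with $(1-\varepsilon)^2(1-\kappa)>\lambda$. Let $F$ be as in~\eqref{eq:eff} with $\int_Q|F|^2W=1$, and set
\[
  u(\zeta)=\log\|F(\,\cdot+\zeta\one/d)\|_{L^2(B(0,R))},\qquad\zeta\in\C .
\]
This is the logarithm of the norm of a vector-valued trigonometric polynomial of exponential type at most $\sigma=2\pi r/(T\sqrt d)=\pi^{-1}\lambda\log M$. Thus $u$ is subharmonic and
\[
  u(\zeta)\le\sigma|\operatorname{Im}\zeta|+\frac{|\operatorname{Im}\zeta|}\pi\int_\R\frac{u(t)}{|t-\zeta|^2}\dif t\qquad(\zeta\notin\R).
\]
Since $W\ge1$, we have $u\le0$ on $\R$. By Lemma~\ref{lem:W} there is $\delta>0$ such that $u(t)\le-(1-\varepsilon)|t|/2$ for $R/\delta\le|t|\le\delta M$. Decreasing $\delta$, we also have $(1-\varepsilon)|t-\zeta|^2\le t^2$ for these $t$ and $|\zeta|=R$. On the circle $|\zeta|=R$ we get, for large $M$,
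\[
  u(\zeta)\le\frac{|\operatorname{Im}\zeta|}\pi\Big(\lambda\log M-(1-\varepsilon)^2\log\frac{\delta^2M}R\Big)\le-|\operatorname{Im}\zeta| .
\]
Averaging over the circle gives $u(0)\le-2R/\pi$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:W}(i),
\[
  \Big|\int_QF\Big|\le CR^{d/2}e^{u(0)}+\Big(\int_{Q\setminus B(0,R)}W^{-1}\Big)^{1/2}\le Ce^{-cR}.
\]
The efficiency is therefore at most $C\exp(-cM^\kappa)$, which completes the proof of (ii).
\end{proof}

For Theorem~\ref{thm:gumbel} we compute the limit for the Gaussian kernel and then transfer it to all regular kernels. The transfer uses the following case of~\cite[Theorem~4.4.2]{Hormander}. Its use for constructing band-limited functions with prescribed decay follows Bourgain and Cohen; see~\cite{Cohen}.

\begin{theorem}[H\"ormander]\label{thm:hormander}
Let $U$ be subharmonic on an open set $\Omega\subseteq\C$ and let $\int_\Omega|g|^2e^{-2U}<\infty$. Then there is a solution of $\partial v/\partial\bar S=g$ on $\Omega$ such that
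\[
  \int_\Omega|v|^2e^{-2U}(1+|S|^2)^{-2}\le\int_\Omega|g|^2e^{-2U},
\]
where the integrals are with respect to area in the variable $S$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gumbel}]
Now $d=1$, $T=2M$ and $Q=[-M,M]$. Let $E(\tau)$ be the efficiency at radius $r_*+\tau M/\pi^2$.

\emph{Step 1: the Gaussian kernel.} Let $K(x,y)=q^{(x-y)^2/2}$ with $q=e^{-\theta}$ and $\theta\to0$, so that $M=\pi^2/\theta$. The monic orthogonal polynomials on the unit circle for the moments $q^{j^2/2}$ are the Rogers--Szeg\H{o} polynomials~\cite[Section~1.6]{Simon}. With $(q)_n=\prod_{i=1}^n(1-q^i)$, they are
\[
  \sum_{j=0}^n\frac{(q)_n}{(q)_j(q)_{n-j}}(-q^{1/2})^{n-j}z^j,
\]
and their squared norms are $(q)_n$. The number $\Lambda_k=\err(0;X_1\cap[-k,k])^{-2}$ is the central entry of the inverse of the moment matrix of size $2k+1$. Hence
\[
  \Lambda_k=\sum_{j=0}^k\frac{q^j(q)_{k+j}}{(q)_k^2(q)_j^2}=\frac{p_k^2}{(q)_\infty^3}\sum_{j=0}^k\frac{q^jp_j^2}{p_{k+j}},\qquad p_j=\prod_{i>j}(1-q^i),
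\]
and $\Lambda_\infty=(q)_\infty^{-3}\sum_{j\ge0}q^jp_j^2$. Set $v_j=q^j/\theta$. Then $v_j-v_{j+1}\sim q^j$ and $p_j\le e^{-qv_j}$. Moreover, $p_j=e^{-v_j}+o(1)$ uniformly for bounded $v_j$, and $p_k\le p_{k+j}\le1$. If $v_k\to v\in(0,\infty)$, the sums therefore converge as Riemann sums, and
\[
  \frac{\Lambda_k}{\Lambda_\infty}\to e^{-2v}\,\frac{\int_v^\infty e^{-2t}\dif t}{\int_0^\infty e^{-2t}\dif t}=e^{-4v}.
\]
By Jacobi's triple product, $w(\pi+t)$ is a multiple of $\prod_{n\ge1}|1-q^{n-1/2}e^{\ii t}|^2$. The factor $|1-be^{\ii t}|^2$ contributes to $r_*$ the normal derivative of $\log|1-be^{\ii\zeta}|$ at $\zeta=0$, which is $b/(1-b)$. The classical estimate $\sum_{n\ge1}(e^{n\theta}-1)^{-1}=\theta^{-1}(\log(1/\theta)+\gamma_{\mathrm E})+O(1)$, used at $\theta/2$ and at $\theta$, gives
\[
  r_*=\sum_{n\ge1}\frac1{e^{(n-1/2)\theta}-1}=\frac{\log(4/\theta)+\gamma_{\mathrm E}}\theta+O(1).
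\]
For $k=\lfloor r_*+\tau/\theta\rfloor$ we obtain $4v=e^{-\tau-\gamma_{\mathrm E}}$, as claimed.

This limit is continuous in $\tau$. For the convergence in the theorem it therefore suffices to prove that
\begin{equation}\label{eq:transfer}
  \limsup E(\tau)\le\liminf E'(\tau')\qquad\text{whenever }\tau<\tau',
\end{equation}
where $E$ and $E'$ belong to any two sequences as in the theorem. Indeed, either of them may be taken to be the Gaussian sequence.

\emph{Step 2: a common limit.} Let $L(t)=\frac12\log(W(t)/W(0))$. By Lemma~\ref{lem:W}, $L=V/2+O(1)$ and $L\to\frac12\log\cosh$ locally uniformly. We also have
\begin{equation}\label{eq:L}
  |L(t)|\le Ct^2\quad(|t|\le1),\qquad\int_{-R}^R|L(t)|\dif t\le CR^2\quad(R\ge1).
\end{equation}
For the first bound, note that $\omega'$ is locally Lipschitz with $|\omega''(t)|\le(a+1)m(t)/t^2$, by~\eqref{eq:regular}. Hence $|s''(t)|\le CM^2t^{2a}s(t)$ for $t\ge\pi/2$. Summing over the translates shows that the even function $W$ has a uniformly bounded second derivative on $[-1,1]$. The second bound follows from periodicity and from $0\le V(t)\le-M\log(1-|t|/M)$ on $Q$.

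The functions allowed in~\eqref{eq:eff} for $E(\tau)$ are the $T$-periodic trigonometric polynomials of exponential type at most $\sigma_*+\tau/\pi$, where
\begin{equation}\label{eq:sigma}
  \sigma_*=\frac{\pi r_*}M=\frac1\pi\int_\R\frac{L(t)}{t^2}\dif t=\frac{\log M}\pi+O(1).
\end{equation}
The last equality follows from~\eqref{eq:L} and Lemma~\ref{lem:W}(ii), and it proves the stated estimate for $r_*$. Write $\zeta=x+\ii y$, let $\Po$ denote the Poisson extension to both half-planes, and set
\begin{equation}\label{eq:u}
  u_\tau(\zeta)=\Big(\sigma_*+\frac\tau\pi\Big)|y|-\Po L(\zeta)=\frac{\tau|y|}\pi-\frac{|y|}\pi\int_\R L(t)\Big(\frac1{|t-\zeta|^2}-\frac1{t^2}\Big)\dif t ,
\end{equation}
with $u_\tau=-L$ on $\R$. By~\eqref{eq:L}, $u_\tau$ converges locally uniformly on $\C$ to the function $u_\tau^\infty$ obtained by putting $\frac12\log\cosh$ in place of $L$ on the right. This limit is the same for every sequence.

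We need one pointwise estimate. For $|x_0|<M$ let $\varrho(x_0)=\Theta(x_0)/(2+2|x_0|)$. Then
\begin{equation}\label{eq:local}
  u_\tau(\zeta)\le-L(x_0)+C\qquad\text{if }|\zeta-x_0|\le\varrho(x_0).
\end{equation}
To see this, note that $|V'(t)|\le(1-|t|/M)^{-1}\le C\Theta(t)^{-1/2}$ on $Q$. So $L$ varies by $O(1)$ on the interval $|t-x_0|\le\Theta(x_0)^{1/2}$, and $|L(x_0)|\le C(1+|x_0|)\Theta(x_0)^{-1/2}$. The harmonic measure at $\zeta$ of the complement of this interval is at most $C\Theta(x_0)^{1/2}/(1+|x_0|)$. Since $L\ge-C$, the Poisson integral of $L$ over $|t|\le2|x_0|+4$ is at least $L(x_0)-C$. By~\eqref{eq:L}, the other contributions to the right side of~\eqref{eq:u} are $O(|y|(1+|x_0|))=O(1)$.

\emph{Step 3: compactness for the first sequence.} Let $F_M$ attain $E(\tau)$ in~\eqref{eq:eff}, normalised by $\int_Q|F_M|^2W=1$. From $\log|F_M|\le(\sigma_*+\tau/\pi)|y|+\Po\log|F_M|$ and Jensen's inequality we get $|F_M|^2e^{-2u_\tau}\le\Po(|F_M|^2e^{2L})$. The integral of the left side over a period is thus at most $1$ on each horizontal line. In particular, the $F_M$ form a normal family. Pass to a subsequence along which $E(\tau)$ tends to its upper limit and $F_M$ converges locally uniformly to an entire function $F$. Fatou's lemma and Lemma~\ref{lem:W} give
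\begin{equation}\label{eq:F}
  \sup_y\int_\R|F(x+\ii y)|^2e^{-2u^\infty_\tau(x+\ii y)}\dif x\le1,\qquad\int_\R|F(x)|^2\,2\cosh x\dif x\le1 .
\end{equation}
Because $W(t)\ge e^{c|t|}$ on $Q$, the tails of $\int_QF_M$ are uniformly small. Hence $\limsup E(\tau)=(2/\pi)|\int_\R F|^2$.

\emph{Step 4: a subharmonic weight for the second sequence.} From here on all objects that depend on $M$ belong to the second sequence. Fix $\varepsilon>0$ with $\tau+\varepsilon<\tau'$ and let $\sigma=\sigma_*+(\tau+\varepsilon)/\pi$. The function $\tilde u=\sigma|y|-\frac12\Po V$ equals $u_{\tau+\varepsilon}+O(1)$. Its Laplacian is carried by $\R$, where it equals $2\sigma+\mathcal HV'$, with $\mathcal H$ the periodic Hilbert transform. In terms of $\xi=\pi(1-|x|/M)$,
\[
  \mathcal HV'(x)=\frac1M\,\mathrm{p.v.}\!\int_0^\pi\frac{m(t)\sinc t}{\cos\xi-\cos t}\dif t\ge\frac{m(\xi)}M\,\mathrm{p.v.}\!\int_0^\pi\frac{\sinc t}{\cos\xi-\cos t}\dif t,
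\]
because $m$ is non-decreasing. The last integral equals $(2/\pi)\log(1-\xi/\pi)+O(1)$. Indeed, with $1$ or $\sin t$ in place of $\sinc t$ it equals $0$ or $2\log\cot(\xi/2)$, respectively, while $\sinc t$ is a Lipschitz function of $\cos t$ away from $t=\pi$, and $\sinc t-\pi^{-1}\sin t$ is one away from $t=0$. With $m(\xi)\le M$ and~\eqref{eq:sigma} we obtain
\[
  2\sigma+\mathcal HV'(x)\ge\frac2\pi\log|x|-C_0\qquad\text{on }Q .
\]
This holds in the sense of distributions on $\R/T\Z$: carry out the computation with $m$ replaced by zero on a short interval $(0,t_2)$, which makes $V'$ bounded, and let $t_2\to0$.

Fix a compactly supported $\nu\in L^2(\R)$ such that $(2/\pi)\log|x|-C_0+\nu(x)\ge0$ on $\R$ and $\int\nu=-8\pi$. The function $S(\zeta)=(T/2\pi)(e^{2\pi\ii\zeta/T}-1)$ maps the cylinder $\C/T\Z$ conformally onto a punctured plane, and $S(\zeta)\to\ii\zeta$ locally uniformly. For large $M$ the function
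\[
  U(\zeta)=\tilde u(\zeta)+\frac1{2\pi}\int_\R\log|S(\zeta)-S(t)|\,\nu(t)\dif t+\log|\Theta(\zeta)|
\]
is subharmonic on the cylinder and satisfies
\begin{equation}\label{eq:U}
  U=u_{\tau+\varepsilon}-4\log(1+|S|)+\log|\Theta|+O(1).
\end{equation}

\emph{Step 5: approximation.} Let $F_\varepsilon(\zeta)=F(\zeta)\sinc^5(\varepsilon\zeta/(5\pi))$. For $R\ge4$ set
\[
  e_R^2=\int_{R/4\le|\zeta|\le2R}|F_\varepsilon|^2e^{-2U}\dif x\dif y .
\]
By~\eqref{eq:F} and~\eqref{eq:U}, $\limsup_{M\to\infty}e_R^2\le C/R$. Here and below $C$ does not depend on $R$. Let $0\le\chi\le1$ be a smooth function with $\|\nabla\chi\|\le1$ that equals $1$ for $|\zeta|\le R$ and vanishes for $|\zeta|\ge2R$. For large $M$ we regard $\chi F_\varepsilon$ as a function on the cylinder. Theorem~\ref{thm:hormander}, applied in the coordinate $S$, gives $v$ such that $P=\chi F_\varepsilon-v$ is holomorphic on the cylinder and
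\begin{equation}\label{eq:v}
  \int_{\C/T\Z}|v|^2e^{-2U}(1+|S|^2)^{-2}|S'|^2\dif x\dif y\le Ce_R^2 .
\end{equation}
By the mean value inequality, $P=O(e^{(\sigma+C/T)|y|})$ as $|y|\to\infty$. So $P$ is a trigonometric polynomial, and for large $M$ it is allowed in~\eqref{eq:eff} for $E'(\tau')$.

The function $v$ is holomorphic on $|\zeta|<R$, and~\eqref{eq:v} remains true for $P$ if the disc $|\zeta|<R/4$ is omitted from the integral. Apply the mean value inequality on the disc of radius $\varrho(x_0)$ about $x_0\in(-M,M)$, to $v$ if $|x_0|\le R/2$ and to $P$ otherwise. On this disc $|S'|$ is comparable to $1$, $1+|S|$ is comparable to $1+|x_0|$, and $|\Theta|\le C\Theta(x_0)$. Let $F_{\varepsilon,R}$ equal $F_\varepsilon$ on $[-R/2,R/2]$ and zero elsewhere. From~\eqref{eq:local} and~\eqref{eq:U} we get
\[
  |P(x_0)-F_{\varepsilon,R}(x_0)|\le\frac{Ce_R}{\varrho(x_0)}\cdot\frac{e^{-L(x_0)}\Theta(x_0)}{(1+|x_0|)^2}\le\frac{Ce_R}{(1+|x_0|)W(x_0)^{1/2}} .
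\]
Thus $\int_Q|P-F_{\varepsilon,R}|^2W\le Ce_R^2$, and hence $\int_Q|P-F_{\varepsilon,R}|\le Ce_R$. Insert $P$ in~\eqref{eq:eff} and let first $M\to\infty$ and then $R\to\infty$. As $|F_\varepsilon|\le|F|$ on $\R$, we obtain $\liminf E'(\tau')\ge(2/\pi)|\int_\R F_\varepsilon|^2$. Letting $\varepsilon\to0$ proves~\eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The condition $r_K=0$ says that $m(t)\log m(t)=o(t)$, which is equivalent to $m(t)=o(t/\log t)$. This in turn is equivalent to $\omega(t)=o(t/\log t)$. One direction follows by integration and the other from $m(t)\log2\le\omega(2t)-\omega(t)$. If $r_K=0$, the screening property follows from Theorem~\ref{thm:upper}, since $m(t)\ge d+\eta$ for some $\eta>0$ and all large $t$.

The set $X_h$ is $(\sqrt d\,h,1/\sqrt d)$-quasi-uniform on $\R^d$. If $m$ is bounded, then $r_K=0$ and (ii) follows from the screening property. If $m$ is unbounded, Theorem~\ref{thm:cutoff} applies as $h\to0$. Its cutoff radius is $\pi^{-1}\omega'(t)\log m(t)$ with $t=\pi\sqrt d/h$, and (ii) follows because the efficiency is non-decreasing in $r$. Finally, (ii) shows that the screening property fails when $r_K>0$, which completes the proof of (i).
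\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Cohen} A.~Cohen. Fractal uncertainty in higher dimensions. \emph{Annals of Mathematics}, 202(1):265--307, 2025.

\bibitem{HNW} T.~Hangelbroek, F.~J. Narcowich, and J.~D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. \emph{SIAM Journal on Mathematical Analysis}, 42(4):1732--1760, 2010.

\bibitem{Hormander} L.~H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}. North-Holland, 3rd edition, 1990.

\bibitem{Ingham} A.~E. Ingham. A note on Fourier transforms. \emph{Journal of the London Mathematical Society}, 9:29--32, 1934.

\bibitem{JSW} K.~Jetter, J.~St\"ockler, and J.~D. Ward. Error estimates for scattered data interpolation on spheres. \emph{Mathematics of Computation}, 68:733--747, 1999.

\bibitem{Karvonen} T.~Karvonen. Bumps and polynomials in RKHSs of translation-invariant kernels. arXiv:2102.10628.

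\bibitem{KarvonenOates} T.~Karvonen and C.~J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

\bibitem{SSO} F.~Sch\"afer, T.~J. Sullivan, and H.~Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Modeling \& Simulation}, 19(2):688--730, 2021.

\bibitem{Simon} B.~Simon. \emph{Orthogonal Polynomials on the Unit Circle. Part 1: Classical Theory}. American Mathematical Society, 2005.

\bibitem{Stein1999} M.~L. Stein. Predicting random fields with increasing dense observations. \emph{The Annals of Applied Probability}, 9(1):242--273, 1999.

\bibitem{Stein2002} M.~L. Stein. The screening effect in kriging. \emph{The Annals of Statistics}, 30(1):298--323, 2002.

\bibitem{Stein2011} M.~L. Stein. 2010 Rietz lecture: When does the screening effect hold? \emph{The Annals of Statistics}, 39(6):2795--2819, 2011.

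\bibitem{Stein2015} M.~L. Stein. When does the screening effect not hold? \emph{Spatial Statistics}, 11:65--80, 2015.

\bibitem{Vecchia} A.~V. Vecchia. Estimation and model identification for continuous spatial processes. \emph{Journal of the Royal Statistical Society, Series B}, 50(2):297--312, 1988.

\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
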